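# The Kernel Projection Estimator: A Short Proof under Degenerate Assumptions, and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imaizumi (2015, Theorem 2) states that an estimator built from a kernel estimate of the nuisance projection is asymptotically normal with the efficient variance. Suppose that the derivative directions form the reproducing kernel Hilbert space, as in that paper's operator class. We show that the assumptions then force this space to be finite-dimensional and to consist of centered functions. This contradicts the required uniqueness of the true parameter, so the printed theorem is true, but only vacuously. Without uniqueness, the same observation gives a short proof of the stated limit law. This proof needs a consistent root, standard conditions on the score, and a Moore–Penrose inverse with no loss of rank. With a smaller space of directions, the theorem is false. For an identified infinite-dimensional nuisance parameter we prove a limit theorem for a modified estimator, under additional boundedness, entropy and Lipschitz conditions and a nuisance rate faster than $n^{-1/4}$.

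**Key Words:** Semiparametric model, efficient score, reproducing kernel Hilbert space, control variates

## 1. Introduction

A semiparametric model has a parameter of interest $\theta\in\mathbb R^p$ and a nuisance parameter $\eta$ in a Hilbert space $\mathcal H$. In M-estimation, the true values maximize the expectation of a known criterion $m(Z,\theta,\eta)$. Inference on $\theta$ is based on the efficient score
$$(I-\Pi_{\theta,\eta})\,\partial_\theta m(Z,\theta,\eta),$$
where $\Pi_{\theta,\eta}$ projects onto the scores for $\eta$.

Several methods avoid a closed form for this projection. Severini and Wong (1992) use profile likelihood. Shen (1997) and Ai and Chen (2003) use sieves. Imaizumi (2015), cited below as [I], estimates the nuisance score operator in a reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ and forms the projection from that estimate. Theorem 2 of [I] gives the limit law of the resulting estimator.

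Our proof needs no convergence of the estimated operator. The assumptions imply that the nuisance scores fill $\mathcal H_k$, which is a fixed finite-dimensional space of centered functions. The estimated projection is then ordinary least squares on this space, and the law of large numbers suffices to control it.

The same observation shows that the assumptions are degenerate. Our results are as follows.

- With direction space $\mathcal H_k$, the printed theorem holds with no added hypothesis, because its hypotheses are inconsistent (Corollary 1).
- If uniqueness of the true parameter is dropped, the hypotheses can be met. The stated limit law then holds for consistent roots, under a rank condition and a standard condition on the score (Theorem 1).
- With a direction space smaller than $\mathcal H_k$, the printed theorem is false (Section 4.2).

Thus we do not prove what [I] intends, namely efficiency of the original estimator with an identified nuisance parameter. On the first reading no such model satisfies the assumptions, and on the second the claim fails. Theorem 2 reaches that goal for a modified estimator under different assumptions.

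Section 2 gives the setting, Section 3 the results, Section 4 examples, and Section 5 a conclusion. The proofs of the lemma, proposition and theorems are in the appendix.

## 2. Preliminary

### 2.1 Semiparametric model

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ on $\mathcal Z$ and empirical measure $P_n$. Write $Ph=\int h\,dP$, and let $\|\cdot\|_q$ be the $L^q(P)$ norm. Put $\gamma=(\theta,\eta)$, and let $\gamma_0$ maximize $Pm(\cdot,\gamma)$ over $\Theta\times\mathcal H$, with $\Theta$ compact. Section 2.1 of [I] requires $\gamma_0$ to be unique. We impose this only where we say so.

Let $\mathcal A\subset\mathcal H$ be the space of derivative directions. The scores are
$$s_\gamma=\partial_\theta m(\cdot,\gamma),\qquad B_\gamma f=\partial_t\, m(\cdot,\theta,\eta+tf)\big|_{t=0}\quad(f\in\mathcal A).$$
A subscript $0$ means $\gamma=\gamma_0$, and operators act on $p$-tuples coordinatewise. Let $M_{11},M_{12},M_{21},M_{22}$ be the expected second derivatives at $\gamma_0$, where index 1 stands for $\theta$ and index 2 for $\eta$. Mixed derivatives are understood to commute. Let $\mathcal M$ be a neighborhood of $\gamma_0$, such as any one of the shrinking neighborhoods in [I].

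Call a class $\mathcal F$ *regular* if
$$\int_0^1\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,\|\cdot\|_2)}\,d\epsilon<\infty.$$
By combining brackets, regularity is preserved under sums, absolute values, and products of uniformly bounded classes. We use two facts about a regular class (van der Vaart, 1998, Theorem 19.5 and Lemma 19.24).

- **(E1)** $\sup_{h\in\mathcal F}|(P_n-P)h|=O_P(n^{-1/2})$.
- **(E2)** If $\hat h\in\mathcal F$ and $\|\hat h-h_0\|_2\to_P0$ for a fixed $h_0\in L^2(P)$, then $(P_n-P)(\hat h-h_0)=o_P(n^{-1/2})$.

### 2.2 Conditions for asymptotic normality

We keep the numbering of [I].

**Assumption 1.** *$\mathcal Z$ is compact, and $m$ is twice Gateaux differentiable in $\gamma$.*

**Assumption 2.** *$\|\hat\eta-\eta_0\|_{\mathcal H}=O_P(n^{-c_1})$ for some $c_1>0$.*

Here $\hat\eta$ may be any estimator. Like [I], we also assume consistency for $\theta$. We state this in each theorem, for the root under study.

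**Assumption 3.** *For all $f_1,f_2\in\mathcal A^p$, the matrix $M_{11}+M_{12}[f_2]+M_{21}[f_1]+M_{22}[f_1][f_2]$ and the second moment matrix of $s_0-B_0f_1$ are finite and invertible.*

**Assumption 4.** *The class $\{m(\cdot,\gamma):\gamma\in\mathcal M\}$ is regular.*

This assumption is meant to supply stochastic equicontinuity. An estimating equation needs that property for the score, so we use the following condition in its place. Section 4.1 shows that Assumption 4 does not suffice.

**Condition S.** *The coordinates of $s_\gamma$, $\gamma\in\mathcal M$, form a regular class, $\|s_\gamma-s_0\|_2\to0$ as $\gamma\to\gamma_0$, and $Ps_0=0$.*

**Assumption 5.** *Put $\delta_\theta=\theta-\theta_0$ and $\delta_\eta=\eta-\eta_0$. For some $c_2>\max\{1,1/(2c_1)\}$ and each $f\in\mathcal A$, as $\gamma\to\gamma_0$,*
$$\begin{aligned}
P(s_\gamma-s_0)&=M_{11}\delta_\theta+M_{12}[\delta_\eta]+o(|\delta_\theta|)+O(\|\delta_\eta\|_{\mathcal H}^{c_2}),\\
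P(B_\gamma-B_0)f&=M_{21}[f]\delta_\theta+M_{22}[f][\delta_\eta]+o(|\delta_\theta|)+O(\|\delta_\eta\|_{\mathcal H}^{c_2}).
\end{aligned}$$

The corresponding display in [I] has misprints. We read it as the usual expansion at $\gamma_0$.

### 2.3 Efficient score

**Assumption 6.**

1. *$B_\gamma$ is bounded and linear, and $B_\gamma^*B_\gamma$ has a continuous inverse.*
2. *There is $f^*\in\mathcal A^p$ such that, with $\psi_\gamma=s_\gamma-B_\gamma f^*$,*
$$P(\psi_0B_0f)=0\quad(f\in\mathcal A),\qquad M_{12}[h]=M_{22}[f^*][h]\quad(h\in\mathcal H).$$

Part 2 collects the two properties of $f^*$ in Section 2.3 of [I]. The efficient score is $\psi_0$. Define
$$\Sigma^*=P\psi_0\psi_0^T,\qquad H_*=M_{11}+M_{22}[f^*][f^*],\qquad J=M_{11}-M_{22}[f^*][f^*].$$
The variance claimed in [I] is $H_*^{-1}\Sigma^*H_*^{-1}$. In general the correct matrix is $J$, but the two coincide under the assumptions of Theorem 1.

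Both of our theorems end with the following standard step.

**Lemma 1.** *Suppose that Assumptions 2, 5 and 6(2) hold, that $\psi_0$ is centered and square integrable, and that $J$ is invertible. Let $\hat\gamma=(\theta_0+\delta,\hat\eta)$ with $\delta\to_P0$. If*
$$P_n\psi_0+P\psi_{\hat\gamma}=o_P(n^{-1/2}+|\delta|),\tag{1}$$
*then $\sqrt n\,\delta\rightsquigarrow\mathcal N(0,J^{-1}\Sigma^*J^{-1})$.*

## 3. Main results

### 3.1 Kernel representation

Let $k$ be a kernel on $\mathcal Z$ with RKHS $(\mathcal H_k,\|\cdot\|_k)$, and let $\mu$ be a finite measure on $\mathcal Z$. Equation (11) of [I] makes $\mathcal H_k$ the domain of $B_\gamma$. Accordingly, **we take $\mathcal A=\mathcal H_k$ everywhere except in Section 4.2.**

**Assumption 7.** *For each $\gamma\in\mathcal M$ there is $\lambda_\gamma\in\mathcal H_k$ such that*
$$B_\gamma f=\int k(\cdot,u)\lambda_\gamma(u)f(u)\,d\mu(u)\qquad(f\in\mathcal A).$$

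**Assumption 8.** *The kernel is bounded, continuous and positive semi-definite. The functions $\lambda_\gamma k(z,\cdot)f$, for $z\in\mathcal Z$, $\gamma\in\mathcal M$ and $\|f\|_k\le1$, form a regular class in $L^2(\mu)$.*

Restricting $f$ to the unit ball weakens the printed assumption. The norms in Assumption 6(1) are not specified in [I]. On the domain we allow any inner-product norm that dominates a multiple of the $L^2(\mu)$ norm, which includes $\|\cdot\|_k$. On the range we allow $\|\cdot\|_2$ or $\|\cdot\|_k$.

**Proposition 1.** *Under Assumptions 1, 6(1), 7 and 8:*

1. *$\mathcal H_k$ is finite-dimensional, and $B_0\mathcal H_k=\mathcal H_k$.*
2. *$Pf=0$ and $PB_\gamma f=0$ for all $f\in\mathcal H_k$ and $\gamma\in\mathcal M$.*
3. *For each $f\in\mathcal H_k$, the map $t\mapsto Pm(\cdot,\theta_0,\eta_0+tf)$ is constant near $0$.*

Part 2 excludes every strictly positive kernel, including the Gaussian kernel used in the experiments of [I].

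### 3.2 Operator estimation

The estimator of [I] uses a trial direction $f\in\mathcal A$ and a penalty $\kappa_n>0$. Put
$$K=(k(Z_i,Z_j))_{ij},\qquad \bar K=K\operatorname{diag}(f(Z_j)),\qquad Y=(B_\gamma f(Z_i))_i,$$
$$w=(\bar K^T\bar K+\kappa_nI)^{-1}\bar K^TY,\qquad G=K\operatorname{diag}(w),\qquad \hat\Pi_\gamma=G(G^TG)^{+}G^T.$$
Let $\mathbf s_\gamma$ be the $n\times p$ matrix with rows $s_\gamma(Z_i)^T$. The estimator $\hat\theta^*$ solves equation (18) of [I], which is
$$n^{-1}\mathbf 1^T(I-\hat\Pi_{\theta,\hat\eta})\,\mathbf s_{\theta,\hat\eta}=0.\tag{2}$$

We have written the Moore–Penrose inverse where [I] has the ordinary inverse. They agree whenever the latter exists. The extension is needed because $G$ is square: if $G^TG$ is invertible, then $\hat\Pi_\gamma=I$ and (2) reads $0=0$. Of the invertibility presupposed in [I], we retain only
$$\operatorname{rank}G=\operatorname{rank}K.\tag{3}$$

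Condition (3) holds if $G^TG$ is invertible. It also holds if the operator inverse $(\hat B^*\hat B)^{-1}$ of [I] exists, where $\hat Bh=n^{-1}\sum_jw_jh(Z_j)k(\cdot,Z_j)$. Indeed, $\hat B$ is then injective on $\mathcal H_k$, and hence onto by Proposition 1(1). Each $k(\cdot,Z_j)$ lies in its range, so each column of $K$ lies in the range of $G$.

### 3.3 Limit theory

We first settle the statement as printed.

**Corollary 1.** *With $\mathcal A=\mathcal H_k$, no model has a unique true parameter, satisfies Assumptions 1, 6(1), 7 and 8, and admits the estimator as printed in [I]. Hence Theorem 2 of [I] holds vacuously.*

Indeed, if $k\not\equiv0$, Proposition 1(3) contradicts uniqueness. If $k\equiv0$, then $G=0$ and the printed estimator is undefined.

The next theorem derives the stated limit law without using this contradiction. Its hypotheses are satisfied in Section 4.1.

**Theorem 1.** *Let $\mathcal A=\mathcal H_k$, and let $\gamma_0$ be any maximizer. Suppose that Assumptions 1–3, 5–8 and Condition S hold. Let $\hat\theta^*\to_P\theta_0$ satisfy (2) and (3) with probability tending to one. Then, for any penalties $\kappa_n>0$,*
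$$\sqrt n(\hat\theta^*-\theta_0)\rightsquigarrow\mathcal N(0,H_*^{-1}\Sigma^*H_*^{-1}).$$

The requirement $\kappa_n=o(n^{-1/2})$ of [I] is not needed, because under (3) the projection does not depend on $w$.

### 3.4 A modified estimator

To allow an identified infinite-dimensional nuisance parameter, we discard Assumptions 7 and 8 and use the Gram matrix of the scores themselves. Define
$$b_i(u)=\big(B_\gamma k(\cdot,u)\big)(Z_i),\qquad \Gamma_{ij}=\langle b_i,b_j\rangle_k,\qquad \tilde\Pi_\gamma=\Gamma(\Gamma+\sqrt n\,I)^{-1}.$$
In this subsection, $\mathcal M$ may be any set containing $\gamma_0$.

**Assumption 9.** *There is a constant $C$ such that the following hold for $\gamma\in\mathcal M$ and $f\in\mathcal H_k$.*

1. *$B_\gamma$ is linear, $Ps_0=0$ and $PB_0f=0$.*
2. *The coordinates of $s_\gamma$ and the functions $B_\gamma f$ with $\|f\|_k\le1$ form a uniformly bounded regular class.*
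3. *$C^{-1}\|f\|_{\mathcal H}\le\|B_\gamma f\|_2\le C\|f\|_{\mathcal H}$.*
4. *With $e=|\theta-\theta_0|+\|\eta-\eta_0\|_{\mathcal H}$,*
$$\|\psi_\gamma-\psi_0\|_2\le Ce,\qquad \|(B_\gamma-B_0)f\|_1\le Ce\|f\|_{\mathcal H}.$$

By parts 1 and 2, $f\mapsto B_\gamma f(Z_i)$ is a bounded linear functional on $\mathcal H_k$. Its representer is $b_i$, so $\Gamma$ is well defined.

**Theorem 2.** *Let $\mathcal A=\mathcal H_k$. Suppose that Assumptions 1, 2, 5, 6(2) and 9 hold, that $c_1>1/4$, and that $J$ is invertible. Let $\tilde\theta\to_P\theta_0$. Suppose that, with probability tending to one, $(\tilde\theta,\hat\eta)\in\mathcal M$ and $\tilde\theta$ solves (2) with $\tilde\Pi$ in place of $\hat\Pi$. Then*
$$\sqrt n(\tilde\theta-\theta_0)\rightsquigarrow\mathcal N(0,J^{-1}\Sigma^*J^{-1}).$$

### 3.5 Relation with existing methods

The route announced in [I] proves consistency of the estimated score operator and of the estimated projection, and then uses a general normality theorem. Its details are deferred to an appendix that is absent from the text available to us, and we know of no other proof. Our comparison is therefore with that outline. The proof of Theorem 1 needs no analysis of the weights, no operator convergence, and no perturbation of an operator inverse.

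Once Proposition 1 is known, the ingredients are classical. That a consistently estimated coefficient of centered regressors does not affect the limit is the principle of control variates; see Glynn and Szechtman (2002) and Portier and Segers (2019, Section 2). Lemma 1 is the usual linearization, as in Ma and Kosorok (2005).

We claim no new principle for Theorem 2. The matrix $\Gamma$ is a version of the Fisher kernel of Jaakkola and Haussler (1999), and the rate bound is a standard penalized least squares argument (van de Geer, 2000). Singh (2021) and Cho et al. (2023) give related kernel debiasing methods. Van der Laan et al. (2025) treat general M-estimands through a Hessian Riesz representer.

## 4. Examples

We use the fact that functions on an interval with uniformly bounded supremum norm and variation form a regular class (van der Vaart, 1998, Example 19.11). In the first two examples, $\mu=P$, $\Theta=[-1,1]$, $\gamma_0=(0,0)$ and $\hat\eta=0$.

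### 4.1 Location model

Let $Z=(X,U)$ be bounded, with $PX=PU=0$, $PU^2=1$ and $PU^3\ne0$, and with $X$ not a multiple of $U$. Take
$$k(z,z')=uu',\qquad \mathcal H=\mathcal H_k,\qquad m=-\tfrac12(x-\theta)^2+\eta(z).$$
Then $B_\gamma$ is the identity, $\lambda_\gamma=u/PU^3$ and $f^*=P(XU)u$. The only nonzero second derivative is $M_{11}=-1$. The trial direction $u$ gives $w_j=cU_j^2$ with $c>0$, so (3) holds. Equation (2) becomes
$$\sum_ia_i(X_i-\theta)=0,\qquad a_i=1-U_i\,P_nU/P_nU^2.$$
Since $\max_i|a_i-1|\to_P0$, the root is consistent. All hypotheses of Theorem 1 hold.

We now show that Condition S cannot be replaced by Assumption 4. Add to $Z$ a symmetric random sign $\xi$ and a variable $V=e^{-1/T}$, with $T$ uniform on $(0,1)$ and with $\xi$, $T$, $(X,U)$ independent. Add $\xi b(\theta/v)$ to $m$, where $b\not\equiv0$ is smooth and supported in $[1,2]$, and set this term to $0$ at $v=0$.

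This changes neither $s_0$, nor $B_\gamma$, nor the expectation of $m$ or of its derivatives. The maps $v\mapsto b(\theta/v)$ have uniformly bounded variation. Hence Assumptions 1–8 and (3) still hold.

The two smallest observations satisfy $nV_{(1)}\to_P0$ and $V_{(2)}/V_{(1)}\to_P\infty$. So, with probability tending to one, equation (2) on $[V_{(1)},2V_{(1)}]$ has the form
$$O_P(n)\pm(1+o_P(1))\,V_{(1)}^{-1}b'(\theta/V_{(1)})=0,$$
uniformly in $\theta$. As $b'$ takes both signs, this interval contains a root. That root satisfies $\sqrt n\,\hat\theta^*\to_P0$, although $\Sigma^*>0$.

### 4.2 A smaller space of directions

One might try to keep uniqueness by imposing Assumptions 6 and 7 only on a proper subspace $\mathcal A\subset\mathcal H_k$. The theorem then fails, even with the ordinary inverse.

Let $X$ and $U$ be independent and uniform on $[-1,1]$ and $[0,2\pi]$. Let $\mathcal A=\mathcal H$ be the constants, and take
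$$m=-\tfrac12(x-\theta)^2+\eta\cos u-\eta^4,\qquad k(z,z')=\sum_{j\ge0}2^{-j}\cos j(u-u').$$
The maximizer $(0,0)$ is unique. We have $B_\gamma1=\cos u-4\eta^3$, which is represented by $\lambda_\gamma=4\cos u-4\eta^3$ and satisfies $\|B_\gamma1\|_2^2\ge1/2$. Also $f^*=0$, $M_{11}=-1$, and the other $M_{ab}$ vanish. The class in Assumption 8 is uniformly bounded and uniformly Lipschitz in $u$. Thus Assumptions 1–8 and Condition S hold, with $c_1=1/2$ and $c_2=3$.

For real $a$ we have $a^TKa=\sum_j2^{-j}|\sum_la_le^{\mathrm ijU_l}|^2$. By the Vandermonde determinant, $K$ is almost surely invertible. With trial direction $1$,
$$w=(K^2+\kappa_nI)^{-1}K(\cos U_i)_i.$$
Each $w_i$ is real analytic in $(U_1,\dots,U_n)$ and equals $2n/(4n^2+\kappa_n)$ at the origin, so it is almost surely nonzero.

Hence $G$ is invertible and every $\theta$ solves (2). The root $\hat\theta^*=n^{-1/4}$ is consistent, but $\sqrt n\,\hat\theta^*\to\infty$.

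### 4.3 Partially linear model

Let $Y=\theta_0X+\eta_0(T)+\varepsilon$, with $\theta_0$ interior to $\Theta$, $T$ uniform on $[0,1]$, and $X,\varepsilon$ bounded. Let $\varepsilon$ be independent of $(X,T)$, with mean zero and variance $\sigma^2>0$. Take $\mathcal H=L^2[0,1]$, $k=1+\min(t,t')$, and $m=-r_\gamma^2/2$ with $r_\gamma=y-\theta x-\eta(t)$.

Suppose that $f^*(t)=E[X\mid T=t]$ lies in $\mathcal H_k$ and that $\tau=E(X-f^*(T))^2>0$. Let $\mathcal M\ni\gamma_0$ be defined by fixed bounds on the supremum norm and variation of $\eta$. Then
$$B_\gamma f=r_\gamma f,\qquad \psi_\gamma=(x-f^*)r_\gamma,\qquad E[r_\gamma^2\mid T]\ge\sigma^2.$$
These formulas and the Cauchy–Schwarz inequality give Assumptions 6(2) and 9. Assumption 5 holds with no remainder, $J=-\tau$, and $\Sigma^*=\sigma^2\tau$.

Let $\hat\eta$ be any estimator that obeys the bounds defining $\mathcal M$ and has $c_1>1/4$. By (4) and (8) below, the continuous estimating function changes sign between $\theta_0\pm n^{-1/4}$ with probability tending to one. So a consistent root exists, and Theorem 2 gives it the variance $\sigma^2/\tau$ of Robinson (1988). Here $H_*=-EX^2-Ef^*(T)^2$, so the sign correction in $J$ matters whenever $f^*\ne0$.

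## 5. Conclusion

With direction space $\mathcal H_k$, the assumptions of [I] reduce the nuisance projection to least squares on finitely many centered functions. This gives a short proof of the stated limit law under the conditions of Theorem 1, and it also rules out an identified nuisance parameter. The modified estimator covers identified infinite-dimensional models under the conditions of Theorem 2.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Subtract the two expansions in Assumption 5, taking $f=f^*$. By Assumption 6(2), the terms linear in $\delta_\eta$ cancel and $M_{21}[f^*]=M_{22}[f^*][f^*]$. Since $c_1c_2>1/2$,
$$P\psi_{\hat\gamma}=J\delta+o_P(n^{-1/2}+|\delta|).\tag{4}$$
Together with (1), this gives $\delta=O_P(n^{-1/2})$, and then $\sqrt n\,\delta=-J^{-1}\sqrt nP_n\psi_0+o_P(1)$. The central limit theorem completes the proof. ∎

### A.2 Proof of Proposition 1

Every orthonormal family $(e_j)$ in $\mathcal H_k$ satisfies $\sum_je_j(z)^2\le k(z,z)$. Hence the inclusion $S:\mathcal H_k\to L^2(\mu)$ is Hilbert–Schmidt. By the reproducing property, Assumption 7 says that $B_\gamma f=S^*(\lambda_\gamma f)\in\mathcal H_k$. Since $\lambda_0$ is bounded, $B_0$ is compact.

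By Assumption 6(1), $B_0$ is also bounded below, so its domain $\mathcal H_k$ is finite-dimensional. As an injective map of this space into itself, $B_0$ is onto. This proves part 1.

The class in Assumption 8 has an envelope $F\in L^2(\mu)$, so $|B_\gamma f(z)|\le\|f\|_k\int F\,d\mu$. By dominated convergence, for small $t$,
$$\frac{d}{dt}Pm(\cdot,\theta_0,\eta_0+tf)=PB_{\theta_0,\eta_0+tf}f.\tag{5}$$
This vanishes at the maximum $t=0$, so every element of $B_0\mathcal H_k=\mathcal H_k$ is centered. Since $B_\gamma f\in\mathcal H_k$, part 2 follows. Then (5) vanishes for all small $t$, which is part 3. ∎

### A.3 Proof of Theorem 1

Put $\hat\gamma=(\hat\theta^*,\hat\eta)$. By Proposition 1, $\mathcal H_k$ is spanned, up to $P$-null functions, by a finite vector $\phi$ of bounded functions with $P\phi=0$ and $P\phi\phi^T=I$. Since $B_0\mathcal H_k=\mathcal H_k$, Assumption 6(2) gives $B_0f^*=\beta\phi$, where $\beta=Ps_0\phi^T$.

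We have $Ka=0$ if and only if $\sum_ia_ik(\cdot,Z_i)=0$. So the range of $K$ is $\{(h(Z_i))_i:h\in\mathcal H_k\}$. By (3), $G=K\operatorname{diag}(w)$ has the same range. Thus $\hat\Pi_{\hat\gamma}$ is least squares regression on $\phi$, and (2) reads
$$P_ns_{\hat\gamma}-\hat\beta P_n\phi=0,\qquad \hat\beta=(P_ns_{\hat\gamma}\phi^T)(P_n\phi\phi^T)^{-1}.$$
Condition S and (E1) give $P_n|s_{\hat\gamma}-s_0|\to_P0$. Hence $\hat\beta\to_P\beta$ by the law of large numbers.

Now $Ps_0=0$, and $Ps_{\hat\gamma}=P\psi_{\hat\gamma}$ by Proposition 1(2). The equation therefore rearranges to
$$P_n\psi_0+P\psi_{\hat\gamma}=(\hat\beta-\beta)P_n\phi-(P_n-P)(s_{\hat\gamma}-s_0).$$
Both terms on the right are $o_P(n^{-1/2})$, the first because $P\phi=0$ and the second by (E2). This is (1).

Finally, $PB_\gamma f$ vanishes on $\mathcal M$, so Assumption 5 gives $M_{22}[f][h]=0$ for $f,h\in\mathcal H_k$. Thus $J=H_*=M_{11}$, which is invertible by Assumption 3 with $f_1=f_2=0$. Apply Lemma 1. ∎

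### A.4 Proof of Theorem 2

Put $\hat\gamma=(\tilde\theta,\hat\eta)$, $\delta=\tilde\theta-\theta_0$ and $\rho=n^{-1/2}$. We verify (1) one coordinate at a time, and write $s,B,\psi,e$ for the values at $\hat\gamma$. Since $c_1>1/4$, we have $e=|\delta|+o_P(n^{-1/4})$.

Let $\alpha=(\Gamma+n\rho I)^{-1}\mathbf s$ and $\hat f=\sum_i\alpha_ib_i$. The sample values of $B\hat f$ are $\Gamma\alpha=\tilde\Pi\mathbf s$, and the residuals are $n\rho\alpha$. Hence
$$P_n[(s-B\hat f)Bh]=\rho\langle\hat f,h\rangle_k\qquad(h\in\mathcal H_k).$$
Taking $h=g:=\hat f-f^*$ gives
$$D^2:=P_n(Bg)^2+\rho\|g\|_k^2=P_n(\psi Bg)-\rho\langle f^*,g\rangle_k.\tag{6}$$

By Assumption 9(2) and (E1), applied to products,
$$(P_n-P)(Bg)^2=O_P(\rho)\|g\|_k^2,\qquad (P_n-P)(\psi Bg)=O_P(\rho)\|g\|_k.$$
The first bound and Assumption 9(3) give $\|g\|_{\mathcal H}=O_P(1)D$. Since $P(\psi_0B_0g)=0$,
$$|P(\psi Bg)|\le\|\psi-\psi_0\|_2\|Bg\|_2+\|\psi_0\|_\infty\|(B-B_0)g\|_1=O(e)\|g\|_{\mathcal H}.$$
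So (6) yields $D^2\le O_P(e+\rho^{1/2})D$. Therefore
$$\|g\|_{\mathcal H}=O_P(|\delta|+n^{-1/4}),\qquad \|g\|_k=O_P(1+n^{1/4}|\delta|).\tag{7}$$

The function $Bg/(1+\|g\|_k)$ lies in the class of Assumption 9(2) and tends to zero in $L^2(P)$, in probability. By (E2) and (7),
$$(P_n-P)Bg=o_P(n^{-1/2})(1+\|g\|_k)=o_P(n^{-1/2}+|\delta|).$$
Since $PB_0g=0$, we also have $|PBg|\le Ce\|g\|_{\mathcal H}=o_P(n^{-1/2}+|\delta|)$. Applying (E2) to $\psi$, we find that the estimating function equals
$$P_n\psi-P_nBg=P_n\psi_0+P\psi+o_P(n^{-1/2}+|\delta|).\tag{8}$$
So far we have not used that $\tilde\theta$ is a root. At a root the left side vanishes, which gives (1). Apply Lemma 1. ∎
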